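\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\K}{\mathcal{K}}

\title{Predictive risk estimation with Poisson data,\\ uniformly along the iterations of the EM algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimator PAUKL of the Kullback-Leibler predictive risk, which Massa and Benvenuto proposed for stopping the Expectation Maximization (EM) algorithm with Poisson data. For $n$ expected counts and a strictly positive forward matrix, they proved that its bias is $O(n^{-1/2})$ at each fixed iteration $k$, with no control of the dependence on $k$. We allow any nonnegative matrix without zero rows or columns and prove that the bias is at most $C\min\{k\log(k+1)/n,\ (\log n)^2/\sqrt n\}$, with $C$ independent of $k$. For almost every direction of the mean vector the bound improves to $C/n$. These results hold at all iterations for the Monte-Carlo form of the estimator used in practice, and up to a constant times $n$ iterations for the form with exact derivatives. An explicit example shows that they are optimal up to logarithmic factors. The main tool is a stability estimate: the Lipschitz constant of the $k$-th EM prediction, as a function of the data, grows at most logarithmically in $k$.
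\end{abstract}

\section{Introduction}

The Expectation Maximization (EM), or Richardson-Lucy, algorithm \cite{Lucy,Rich,SV} is the standard iterative method for inverse problems in which the data are photon counts. Its late iterates fit the noise, so in applications it is stopped before it reaches the Maximum Likelihood (ML) solution. One way of choosing the iteration is to estimate the predictive risk of every iterate and to look for the minimum of the resulting curve. This calls for an estimator whose bias is small along the whole curve.

Several estimators of the Kullback-Leibler (KL) risk are available. Deledalle \cite[Theorem 4.2]{Del} derived from the identity of Chen and Hudson \cite{Chen,Hud} an estimator that is unbiased up to an additive constant, but needs one reconstruction per detector. Cheaper approximations based on Taylor expansions are discussed in \cite{BD,Del,HSS}. In particular, \cite[Theorem 4.3]{Del} gives a bias $O(1/n)$, again up to an additive constant, for a fixed function of a mean of $n$ samples that has a bounded derivative of order at least three. The coupled bootstrap of \cite{OLT} needs no smoothness, and is unbiased for the test error of a problem with reduced intensity. The work closest to ours is by Massa and Benvenuto \cite{MB}. They introduced the Poisson Asymptotically Unbiased KL estimator (PAUKL), which targets the risk itself and is implemented with two reconstructions. Their main theorem bounds its bias by $O(n^{-1/2})$, where $n$ is the expected number of counts and the mean vector stays in a cone inside the positive orthant. They verified its hypotheses for each fixed EM iterate, when the forward matrix is strictly positive.

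The rates in \cite{Del,MB} concern one fixed reconstruction map, whereas the useful number of iterations grows with $n$. For instance, in \cite[Table 1]{MB} the best iteration for one image moves from $76$ to $312$ and then to $2229$ as the flux goes from $10^7$ to $10^9$. Letting the iteration number $k$ grow is not just a matter of following the constants. Direct differentiation of the recursion gives bounds that are exponential in $k$, and the limit of the iterates is in general not a differentiable function of the data.

Here we prove that PAUKL is asymptotically unbiased uniformly in $k$. Our main result, Theorem \ref{thm:main}, bounds the bias at the $k$-th iterate by
\[
C\min\left\{\frac{k\log(k+1)}{n},\ \frac{(\log n)^2}{\sqrt n}\right\},
\]
and by $C/n$ outside a null set of directions of the mean. An example with bias asymptotic to $k/(12n)$ for $1\ll k\ll\sqrt n$ shows that no power of $k$ or $n$ can be gained. The theorem also covers three features of the experiments in \cite{MB}: matrices with zero entries, the Monte-Carlo difference quotient that replaces the derivative, and data that do not follow the assumed forward model. The first two were outside the theory of that paper.

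The proof rests on a bound of order $\log k$ for the sensitivity of the $k$-th prediction to the data. The propagation of noise through EM was studied by linearisation in \cite{BWT}, but we know of no earlier bound of this kind. We obtain it by viewing a perturbation of the EM path as a sequence of relaxed projections onto finitely many hyperplanes. The boundedness of such sequences was discovered by Aharoni, Duchet and Wajnryb \cite{ADW} and extended in \cite{Mesh,RC}. We prove the variant that we need.

Section 2 fixes the model and the estimators. Section 3 gives a non-asymptotic form of the general theorem of \cite{MB}, and section 4 contains the uniform results for EM. The example is in section 5 and section 6 concludes. All proofs are in the Appendix.

\section{Mathematical formulation}

Let $Y=(Y_1,\dots,Y_M)$ have independent Poisson components with mean $\lambda\in\R^M_{++}$, and put $n:=\|\lambda\|_1$. The reconstruction uses a matrix $H\in\R_+^{M\times N}$ with no zero row or column, a background $b\in\R^M_{++}$ and a starting point $x_0\in\R^N_{++}$. We do not assume that $\lambda=Hx^*+b$ for some object $x^*$. Products, quotients and functions of vectors act on components, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$-th coordinate vector. The EM iterates and their predictions are
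\begin{equation}\label{eq:EM}
x_{k+1}=\frac{x_k}{H^T1}\,H^T\!\left(\frac{y}{Hx_k+b}\right),\qquad \hat\lambda_k(y):=Hx_k+b .
\end{equation}
Dividing the $j$-th column $h_j$ of $H$ by its sum and multiplying $x_{0,j}$ by that sum does not change the predictions. We therefore assume $H^T1=1$. Then $\|x_k\|_1\le\|y\|_1$ for $k\ge1$, so that
\begin{equation}\label{eq:range}
b_i\le\hat\lambda_{k,i}(y)\le b_i+\|y\|_1\qquad(y\in\R^M_+,\ k\ge1).
\end{equation}

The predictive risk of an estimator $\hat\lambda\colon\R^M_+\to\R^M_{++}$ is $\E\,\KL(\lambda,\hat\lambda(Y))$, where $\KL(u,v):=\sum_i(u_i\log(u_i/v_i)+v_i-u_i)$. With $f:=\log\hat\lambda$, the estimators of \cite{MB} are
\[
\mathrm{PAUKL}^\varepsilon:=\KL(Y,\hat\lambda(Y))+W^\varepsilon-\frac M2,\qquad 0\le\varepsilon\le1,
\]
where
\[
W^0:=\sum_{i=1}^MY_i\,\partial_if_i(Y),\qquad
W^\varepsilon:=\sum_{i=1}^MY_i\eta_i\,\frac{f_i((Y+\varepsilon\eta)_+)-f_i(Y)}{\varepsilon}\quad(\varepsilon>0).
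\]
Here $\eta\sim\mathcal N(0,I)$ is independent of $Y$, terms with $Y_i=0$ are zero, and we take the positive part to stay in the domain of $f$. The theorem of \cite{MB} is about $\varepsilon=0$, while the computations there use $\varepsilon=10^{-3}$. The bias is
\[
B^\varepsilon(\lambda):=\E\,\mathrm{PAUKL}^\varepsilon-\E\,\KL(\lambda,\hat\lambda(Y)).
\]
When $\hat\lambda=\hat\lambda_k$ we write $\mathrm{PAUKL}^\varepsilon_k$ and $B_k^\varepsilon(\lambda)$.

\section{Non-asymptotic Stein's Lemma and the bias of PAUKL}

We begin with a single, arbitrary estimator. The Chen-Hudson identity is exact for a backward difference, so the only error in the Poisson Stein's Lemma of \cite{MB} comes from replacing that difference by a derivative.

\begin{lemma}[Stein's Lemma with explicit remainder]\label{lem:stein}
Fix $i$ and let $f\colon\R^M_+\to\R$ be of class $C^2$ in the variable $y_i>0$. Suppose that
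\begin{enumerate}
\item $\E((1+Y_i)|f(Y)|)<\infty$;
\item $y_i^2|\partial_i^2f(y)|\le\kappa$ whenever $y_i\ge1$;
\item $\E\big(|\partial_if(Y)-f(Y)+f(Y-e_i)|\ \big|\ Y_i=1\big)\le\omega$.
\end{enumerate}
Then
\[
\big|\E((Y_i-\lambda_i)f(Y))-\E(Y_i\partial_if(Y))\big|\le\frac{3\kappa}{\lambda_i}+\omega\lambda_ie^{-\lambda_i}.
\]
\end{lemma}

\begin{thm}[Bias for a single estimator]\label{thm:general}
Suppose that $\hat\lambda(Y)$ is integrable and that each $\log\hat\lambda_i$ satisfies the hypotheses of Lemma \ref{lem:stein} for the index $i$, with constants $\kappa_i,\omega_i$. Then, with an absolute constant $C_0$,
\[
|B^0(\lambda)|\le\sum_{i=1}^M\left(\frac{C_0+3\kappa_i}{\lambda_i}+\omega_i\lambda_ie^{-\lambda_i}\right).
\]
For a constant estimator, $B^0(\lambda)\sim\sum_i1/(12\lambda_i)$ as $\min_i\lambda_i\to\infty$.
\end{thm}

The hypotheses of \cite[Theorem 3.1]{MB} make $f$ grow at most logarithmically and give $|\partial_i^2f_i(y)|\le C/(1+\|y\|^2)$. They therefore imply ours, with $\kappa_i,\omega_i$ independent of $\lambda$. Thus the bound $O(\|\lambda\|^{-1/2})$ in a cone becomes $C\sum_i1/\lambda_i$ on the whole orthant, and this order is attained. It agrees with the order found in \cite[Theorem 4.3]{Del} under higher smoothness.

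\section{Predictive risk along the EM iterations}

Theorem \ref{thm:general} applies to EM without strict positivity of $H$, and with constants that depend neither on $H$ nor on the dimensions.

\begin{prop}\label{prop:crude}
If $y\in\R^M_+$ and $y_i>0$, then $y_i|\partial_i\log\hat\lambda_{k,i}(y)|\le2^k$ and $y_i^2|\partial_i^2\log\hat\lambda_{k,i}(y)|\le3\cdot4^k$. Hence, for $k\ge1$, Theorem \ref{thm:general} holds for $\hat\lambda_k$ with $\kappa_i=3\cdot4^k$ and $\omega_i=2^k+\log(1+(1+n)/b_i)$.
\end{prop}

This is informative only for $k=O(\log n)$. To go further we rescale the problem. The first iterate is linear in the data: $x_1=\Xi y$, where $\Xi_{ji}:=x_{0,j}H_{ij}/(Hx_0+b)_i$ is a nonnegative matrix without zero rows. We keep $\Xi$ fixed and let the background in the later steps be a variable $\beta$:
\begin{equation}\label{eq:scaled}
x_1=\Xi y,\qquad \mu_k=Hx_k+\beta,\qquad r_k=H^T(y/\mu_k),\qquad x_{k+1}=x_kr_k .
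\end{equation}
The function $\mu_k(y,\beta)$ is homogeneous of degree one. With $\varphi_k:=\log\mu_k$ this gives
\begin{equation}\label{eq:hom}
\log\hat\lambda_k(Y)=\log n+\varphi_k(Y/n,b/n).
\end{equation}
Fix $\sigma\in(0,1/2]$, let $(y,\beta)$ range over $\K:=[\sigma,1/\sigma]^M\times[0,1]^M$, and put $\ell_k:=\log(k+1)$. In the next two propositions the constants depend only on $H,\Xi,\sigma$, and $C_m$ also on $m$.

\begin{prop}[Logarithmic stability of EM]\label{prop:stab}
There are $c,C>0$ such that, for all $k\ge1$ and $(y,\beta)\in\K$, the function $\mu_k$ extends holomorphically to the complex pairs $(\tilde y,\tilde\beta)$ with $t:=\|\tilde y-y\|+\|\tilde\beta-\beta\|<c/k$, and there
\[
\|\mu_k(\tilde y,\tilde\beta)-\mu_k(y,\beta)\|\le C\ell_k\,t .
\]
Every partial derivative of $\varphi_k$ of order $m\ge1$ is bounded on $\K$ by $C_mk^{m-1}\ell_k$.
\end{prop}

The second derivatives can be large only near data at which the ML problem is degenerate. To make this precise, let $\mu_\infty(y,\beta)$ be the unique minimiser of $\KL(y,\mu)$ over $\mu\in\beta+H\R^N_+$. By optimality, $r_\infty:=H^T(y/\mu_\infty)\le1$, and every ML solution is supported in $J:=\{j:r_{\infty,j}=1\}$. Put $E:=\mathrm{span}\{h_j:j\in J\}$. Let $\mathcal E$ be the finite family of subspaces spanned by sets of columns of $H$, including $\{0\}$.

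\begin{defn}[Regular data]
Let $\delta>0$. The pair $(y,\beta)$ is \emph{$\delta$-regular} if $r_{\infty,j}\le1-\delta$ for all $j\notin J$, and $\mathrm{dist}(\mu_\infty-\beta,E')\ge\delta$ for all $E'\in\mathcal E$ with $E'\subsetneq E$. A vector $y\in\R^M_{++}$ is \emph{regular} if $(y,0)$ is $\delta$-regular for some $\delta>0$.
\end{defn}

For injective $H$, regularity is strict complementarity of the ML solution.

\begin{prop}\label{prop:reg}
The regular vectors form an open cone of full measure in $\R^M_{++}$. There are $A_0,C>0$ such that, with $\delta_k:=A_0\ell_k/k$, we have $\|\nabla_y^2\varphi_k(y,\beta)\|\le C$ for all $k\ge1$ and all $\delta_k$-regular $(y,\beta)\in\K$.
\end{prop}

We can now state the main result.

\begin{thm}[Uniform asymptotic unbiasedness]\label{thm:main}
Let $\mathcal C$ be a closed cone with $\mathcal C\setminus\{0\}\subset\R^M_{++}$, and let $\varepsilon\in[0,1]$. There are $c,C,n_0>0$, depending only on $H,b,x_0,\mathcal C,\varepsilon$, with the following property. Let $\lambda\in\mathcal C$ with $n=\|\lambda\|_1\ge n_0$. Let $k\ge1$ be arbitrary if $\varepsilon>0$, and let $1\le k\le cn$ if $\varepsilon=0$. Then
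\begin{equation}\label{eq:main}
|B_k^\varepsilon(\lambda)|\le C\min\left\{\frac{k\log(k+1)}{n},\ \frac{(\log n)^2}{\sqrt n}\right\}.
\end{equation}
If every nonzero vector of $\mathcal C$ is regular, then for the same $k$
\begin{equation}\label{eq:main2}
|B_k^\varepsilon(\lambda)|\le\frac Cn .
\end{equation}
\end{thm}

Although \eqref{eq:main2} covers almost every direction, the exceptional ones matter in imaging. If $H$ is injective and $x^*\ge0$, a positive vector $Hx^*$ is regular exactly when $x^*$ has no zero pixel. Objects on a dark field therefore need \eqref{eq:main}.

Uniformity in $k$ implies that the mean PAUKL curve identifies an iterate of nearly minimal risk, wherever that iterate lies.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:main}, let $\bar k$ minimise $\E\,\mathrm{PAUKL}_k^\varepsilon$, up to an error $1/n$, over the range of $k$ allowed there. Then
\[
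\E\,\KL(\lambda,\hat\lambda_{\bar k}(Y))\le\inf_{k\ge1}\E\,\KL(\lambda,\hat\lambda_k(Y))+C\,\frac{(\log n)^2}{\sqrt n}.
\]
\end{cor}

\section{An exactly solvable example}

We test the bounds on an object with one dark and one bright pixel, reconstructed with the correct forward model:
\begin{equation}\label{eq:ex}
H=\begin{pmatrix}1&1/3\\0&2/3\end{pmatrix},\qquad x_0=\begin{pmatrix}1\\1\end{pmatrix},\qquad b=Hx_0,\qquad\lambda=H\begin{pmatrix}0\\n-2\end{pmatrix}+b .
\end{equation}

\begin{prop}\label{prop:ex}
Fix $\varepsilon\in[0,1]$. There is $c>0$ such that, in the model \eqref{eq:ex} and uniformly for $2\le k\le c\sqrt n$,
\[
B_k^\varepsilon(\lambda)=\frac{k}{12n}+O\!\left(\frac1n+\frac{k^2}{n^{3/2}}\right).
\]
\end{prop}

The bias thus grows linearly in $k$, and it reaches the order $n^{-1/2}$ when $k$ is a small multiple of $\sqrt n$. Both terms in \eqref{eq:main} are therefore optimal up to logarithmic factors, and \eqref{eq:main2} is false without regularity.

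\section{Conclusions}

At a fixed iteration the bias of PAUKL is $O(1/n)$. Along the whole EM path it remains $O(1/n)$ for regular means, while in general the best uniform rate is $n^{-1/2}$ up to logarithms. This justifies the estimator in the regime where the number of iterations grows with the number of counts.

Some questions remain open. A factor $(\log n)^2$ separates the uniform upper and lower bounds. The constant in Theorem \ref{thm:main} depends on $H$ and on the cone, and we have not tried to make it small. Finally, our results concern the bias of the estimated curve. They do not describe the fluctuations of its random minimiser.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $k$, $n$, $\delta$ or the point of $\K$. Statements about $\K$ hold for every $\sigma$, so we also use them with $\sigma/2$ when we move slightly outside $\K$. The orthogonal projection onto a subspace $L$ is $P_L$. We use two classical facts.

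\emph{Hoffman's bound} \cite{Hof}. For every matrix $A$ there is $C_A$ such that, if $X_z=\{x\ge0:Ax=z\}$ is not empty, then $\mathrm{dist}(x,X_z)\le C_A\|Ax-z\|$ for all $x\ge0$.

\emph{Moreau's decomposition} \cite{Mor}. Given a closed convex cone, every vector $q$ is in exactly one way a sum $p+\nu$ with $p$ in the cone, $\nu$ in its polar and $p\cdot\nu=0$. Both $p$ and $\nu$ are $1$-Lipschitz functions of $q$.

\subsection*{Auxiliary lemmas}

The first lemma is a variant of the boundedness theorem of \cite{ADW,Mesh} for simultaneous steps and moving hyperplanes.

\begin{lemma}\label{lem:proj}
Let $T_l$ be diagonal $M\times M$ matrices with diagonal entries in $[1/\Lambda,\Lambda]$, let $K_l$ be real matrices, and suppose $\sum_l(\|T_{l+1}-T_l\|+\|K_l-I\|)\le\Lambda$. Put $v_{l,j}:=T_lh_j$, and let $a_{l,j}\ge0$ satisfy $\sum_ja_{l,j}v_{l,j}v_{l,j}^T\preceq I$. If the vectors $w_l\in\mathbb C^M$ obey
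\[
w_{l+1}=K_l\Big(w_l-\sum_ja_{l,j}(v_{l,j}\cdot w_l+\xi_{l,j})v_{l,j}+\zeta_l\Big)\qquad(1\le l\le m),
\]
then $\|w_{m+1}\|\le C(\|w_1\|+\max_{l\le m,\,j}|\xi_{l,j}|+\sum_{l\le m}\|\zeta_l\|)$, where $C$ depends only on $H$ and $\Lambda$.
\end{lemma}

\begin{proof}
After separating real and imaginary parts and rescaling, we may assume that all quantities are real and $|\xi_{l,j}|\le1$. We first consider one step and omit $l$. There is $\kappa\ge1$, depending only on $H,\Lambda$, such that $\|v_j\|\le\kappa$, $\sum_ja_j\le\kappa^2$ (take the trace), and
\begin{equation}\label{eq:angle}
\|P_{T(L+\R h_j)}w\|\le\kappa(\|P_{TL}w\|+|v_j\cdot w|)\qquad(L\in\mathcal E,\ h_j\notin L).
\end{equation}
The last inequality holds because $\mathrm{dist}(Th_j,TL)$ is bounded below. Define $\gamma_0:=0$, $\gamma_{d+1}:=\gamma_d+\kappa(\gamma_d+\kappa(\gamma_d+2\kappa)+2)$ and
\[
V_T(w):=\max_{L\in\mathcal E}\big(\|w-P_{TL}w\|^2+\gamma_{\dim L}^2\big)^{1/2}.
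\]
This function is $1$-Lipschitz and $\|w\|\le V_T(w)\le\|w\|+\gamma_M$. We claim that $w':=w-\sum_ja_j(v_j\cdot w+\xi_j)v_j$ satisfies $V_T(w')\le V_T(w)$.

The matrix with columns $\sqrt{a_j}\,v_j$ has norm at most one, so $\|w'-w\|^2\le\sum_ja_j(v_j\cdot w+\xi_j)^2$. With $\rho^2:=\sum_ja_j(v_j\cdot w)^2$, this yields
\[
\|w'-w\|\le\rho+\kappa,\qquad\|w'\|^2\le\|w\|^2-\rho^2+\kappa^2 .
\]
Let $L$ attain the maximum in $V_T(w')$, and write $d=\dim L$, $P=P_{TL}$, $z=w'-Pw'$. We distinguish two cases.

1) If $\rho\ge\gamma_d+\kappa$, then $V_T(w')^2\le\|w'\|^2+\gamma_d^2\le\|w\|^2\le V_T(w)^2$.

2) Otherwise $\|w'-w\|\le\gamma_d+2\kappa$. Comparing $L$ with $\{0\}$ in the maximum gives $\|Pw'\|\le\gamma_d$. For $h_j\notin L$, comparing $L$ with $L+\R h_j$ gives $\|P_{T(L+\R h_j)}w'\|\ge\gamma_{d+1}-\gamma_d$. By \eqref{eq:angle},
\[
|v_j\cdot w'|\ge\kappa(\gamma_d+2\kappa)+2 .
\]
Both $v_j\cdot z$ and $v_j\cdot w+\xi_j$ differ from $v_j\cdot w'$ by less than this amount, so they have the same sign. For $h_j\in L$ we have $v_j\cdot z=0$. Hence $z\cdot(w-w')=\sum_ja_j(v_j\cdot w+\xi_j)(v_j\cdot z)\ge0$, and
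\[
\|z\|^2=z\cdot w'\le z\cdot w=z\cdot(w-Pw).
\]
Thus $\|z\|\le\|w-Pw\|$, which proves the claim.

The maps $T\mapsto P_{TL}$ are smooth, hence Lipschitz on the compact box of admissible $T$. So $V_{T'}\le(1+C\|T'-T\|)V_T$, and therefore
\[
V_{T_{l+1}}(w_{l+1})\le(1+C\|T_{l+1}-T_l\|)(1+\|K_l-I\|)\big(V_{T_l}(w_l)+\|\zeta_l\|\big).
\]
The product of the first two factors over all $l$ is bounded, and the lemma follows.
\end{proof}

We now consider the iteration \eqref{eq:scaled} with $(y,\beta)\in\K$. Put
\[
F(x):=\sum_i\big((Hx+\beta)_i-y_i\log(Hx+\beta)_i\big),\qquad g_k:=F(x_k)-\min_{x\ge0}F(x),\qquad s_k:=\sqrt{g_k}.
\]
Then $\nabla F(x_k)=1-r_k$. For $S\subseteq\{1,\dots,N\}$, let $F_S$ be the infimum of $F$ over the nonnegative vectors supported in $S$. The next lemma collects known facts, with constants uniform on $\K$. For (ii) compare \cite{Zhao}; for $\beta=0$ the inequalities in (iii) go back to \cite{CT,VSK}.

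\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item The entries of $\mu_k,r_k$ lie in $[c,C]$ for $1\le k\le\infty$, the iterates and ML solutions are bounded by $C$, and
\[
\|\mu_k-\mu_\infty\|+\|r_k-r_\infty\|\le Cs_k,\qquad\sum_jx_{k,j}(1-r_{\infty,j})\le g_k .
\]
\item If $x\ge0$ is supported in $S$ and $F(x)\le C$, there is $\hat x\ge0$ supported in $S$ with $F(\hat x)=F_S$ and $\|x-\hat x\|^2\le C'(F(x)-F_S)$.
\item For every ML solution $\hat x$,
\[
g_k-g_{k+1}\ge c\sum_jx_{k,j}(1-r_{k,j})^2,\qquad\sum_{l\ge k}g_l\le\KL(\hat x,x_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\log(\mu_{k+1,i}/\mu_{k,i})\ge\sum_j(H_{ij}x_{k,j}/\mu_{k,i})\log r_{k,j}$. Therefore
\[
g_k-g_{k+1}\ge\sum_jx_{k,j}(r_{k,j}\log r_{k,j}-r_{k,j}+1)\ge0 .
\]
The entries of $x_1$ and $\mu_1$ lie in $[c,C]$, so $F(x_k)\le F(x_1)\le C$. On such a sublevel set $x$ is bounded and the entries of $Hx+\beta$ lie in $[c,C]$. This proves the boundedness statements in (i) and the first inequality in (iii).

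Let $\hat x$ attain $F_S$, let $x$ be as in (ii), and let $\hat\mu,\mu$ be their predictions. By complementary slackness,
\[
F(x)-F_S=x\cdot\nabla F(\hat x)+\sum_iy_i\Big(\frac{\mu_i}{\hat\mu_i}-1-\log\frac{\mu_i}{\hat\mu_i}\Big).
\]
The first term is nonnegative and the second is at least $c\|\mu-\hat\mu\|^2$. Hoffman's bound now gives (ii), and the choice $S=\{1,\dots,N\}$ completes (i).

Finally, let $\hat x$ be an ML solution and $u:=\mu_\infty/\mu_k$. For $j\in J$, Jensen's inequality gives $\log r_{k,j}\ge\sum_iH_{ij}(y_i/\mu_{\infty,i})\log u_i$. Moreover $\|x_{k+1}\|_1=\sum_iy_i(1-\beta_i/\mu_{k,i})$ and $\|\hat x\|_1=\sum_iy_i(1-\beta_i/\mu_{\infty,i})$. Substituting these relations,
\[
\KL(\hat x,x_k)-\KL(\hat x,x_{k+1})-g_k\ge\sum_i\frac{y_i\beta_i}{\mu_{\infty,i}}(u_i-1-\log u_i)\ge0 .
\]
Summation gives the second inequality in (iii).
\end{proof}

\begin{lemma}\label{lem:rate}
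Uniformly on $\K$:
\begin{enumerate}
\item $\sum_{l\le k}s_l\le C\ell_k$, and hence $s_k\le C\ell_k/k$;
\item $\sum_{l\ge1}\|\mu_{l+1}-\mu_l\|\le C$;
\item for all $k,j$, either $|r_{k,j}-1|\le C\ell_k/k$ or $x_{k,j}\le k^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of finite values of $F_S-\min F$. It contains $0$ and has at most $2^N$ elements. We first prove the inequality of {\L}ojasiewicz type
\begin{equation}\label{eq:loj}
g_k-g_{k+1}\ge c\,\mathrm{dist}(g_k,\Gamma)^{3/2}.
\end{equation}
Put $\tau^3:=\sum_jx_{k,j}(1-r_{k,j})^2$. By Lemma \ref{lem:basic}(iii) it suffices to show $\mathrm{dist}(g_k,\Gamma)\le C\tau^2$. Since $g_k\le C$, we may assume that $\tau$ is small. Let $S:=\{j:x_{k,j}>\tau\}$, and let $x'$ equal $x_k$ on $S$ and zero elsewhere. Then $\|x'-x_k\|\le C\tau$, and the Hessian of $F$ is bounded between these two points. For $j\in S$ we have $|1-r_{k,j}|\le\tau$. For $j\notin S$ we have $x_{k,j}|1-r_{k,j}|\le\tau^{1/2}\tau^{3/2}$. Taylor's formula gives
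\[
|F(x')-F(x_k)|\le C\tau^2,\qquad|\partial_jF(x')|\le C\tau\quad(j\in S).
\]
By convexity and Lemma \ref{lem:basic}(ii), $F(x')-F_S\le C\tau(F(x')-F_S)^{1/2}$. So $|F(x_k)-F_S|\le C\tau^2$, and \eqref{eq:loj} follows.

Next, choose an ML solution with $\|\hat x-x_k\|\le Cs_k$. For $j\in J$ we have $|\log r_{l,j}|\le Cs_l$, so $\log(1/x_{k,j})\le C(1+\sum_{l<k}s_l)$. For $j\notin J$ we have $\hat x_j=0$. Since $a\log(a/x)-a+x\le|a-x|(1+\log^+(a/x))$, Lemma \ref{lem:basic}(iii) gives
\begin{equation}\label{eq:tail}
\sum_{l\ge k}s_l^2\le Cs_k\Big(1+\sum_{l<k}s_l\Big).
\end{equation}

Fix a constant $\bar s>0$ that bounds $s_1$ on $\K$. For $m\ge0$ put $I_m:=\{l:2^{-m-1}\bar s<s_l\le2^{-m}\bar s\}$ and $\Sigma_m:=\sum_{l\in I_m}s_l$. As $s_l$ is nonincreasing, the $I_m$ are consecutive intervals of integers, possibly empty. Applying \eqref{eq:tail} at the first element of $I_m$ gives
\[
\Sigma_m\le C(1+\Sigma_0+\dots+\Sigma_{m-1})\qquad\text{for every }m.
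\]
If $\Gamma$ does not meet $[4^{-m-2}\bar s^2,4^{-m+1}\bar s^2]$, then by \eqref{eq:loj} each step in $I_m$ lowers $g_l$ by at least $c8^{-m}$. In this case $I_m$ has at most $C2^m$ elements and $\Sigma_m\le C$. At most $4\cdot2^N$ values of $m$ are not of this kind. Therefore $\Sigma_0+\dots+\Sigma_m\le C(m+1)$. The indices $l\le k$ with $s_l\le\bar s/k$ contribute at most $\bar s$ to $\sum_{l\le k}s_l$, and the others lie in blocks with $m\le\log_2k$. This proves (i).

By Lemma \ref{lem:basic}, $\|x_{l+1}-x_l\|^2\le C(g_l-g_{l+1})$. Hence $\sum_{k\le l<2k}\|x_{l+1}-x_l\|\le C\sqrt k\,s_k\le C\ell_k/\sqrt k$. Summing over the powers of two gives (ii).

Finally, (i) and $\log r\le r-1$ give $\log x_{k,j}\le C_1\ell_k-k(1-r_{\infty,j})$ for a constant $C_1$. If $x_{k,j}>k^{-3}$, then $1-r_{\infty,j}\le(C_1+3)\ell_k/k$. Together with $\|r_k-r_\infty\|\le Cs_k$ this proves (iii).
\end{proof}

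We describe the ML prediction through a change of variables in the spirit of Robinson's normal map \cite{Rob}. Put
\[
p:=\mu_\infty-\beta,\qquad\nu:=y/\mu_\infty-1,\qquad q:=p+\nu .
\]
Then $h_j\cdot\nu=r_{\infty,j}-1\le0$, $p\in E$ and $\nu\perp E$. So $q=p+\nu$ is Moreau's decomposition for the cone $H\R^N_+$, and $p=P_Eq$. We also put
\[
\mathcal V:=\{h_j-P_Lh_j:L\in\mathcal E,\ h_j\notin L\},\qquad\Delta(y,\beta):=\min_{v\in\mathcal V}|v\cdot q| .
\]
The set $\mathcal V$ consists of finitely many nonzero vectors of norm at most one.

\begin{lemma}\label{lem:ML}
The maps $\mu_\infty$, $q$ and $\Delta$ are Lipschitz on $\K$, and $\|y-y'\|\le C\|q(y,\beta)-q(y',\beta)\|$. If $\Delta(y,\beta)\ge\delta>0$, then $(y,\beta)$ is $\delta$-regular.
\end{lemma}

\begin{proof}
For two points of $\K$ at distance $t$ we have $(p-p')\cdot(\nu-\nu')=-p\cdot\nu'-p'\cdot\nu\ge0$ and
\[
\nu-\nu'=-\frac{y}{\mu_\infty\mu_\infty'}(p-p')+O(t).
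\]
Hence $\|p-p'\|\le Ct$, which gives the Lipschitz bounds. The reverse inequality follows from $y=(\beta+p)(1+\nu)$, because $p$ and $\nu$ are $1$-Lipschitz in $q$.

If $j\notin J$, then $h_j\cdot\nu\ne0$, so $h_j\notin E$ and $1-r_{\infty,j}=|(h_j-P_Eh_j)\cdot q|\ge\Delta$. If $E'\in\mathcal E$ and $E'\subsetneq E$, choose $j\in J$ with $h_j\notin E'$. The vector $v=h_j-P_{E'}h_j$ lies in $E$ and is orthogonal to $E'$. Thus $\mathrm{dist}(p,E')\ge|v\cdot p|=|v\cdot q|\ge\Delta$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $(y,\beta)\in\K$ be $\delta$-regular, with $\delta\le1$. Then:
\begin{enumerate}
\item every $(y',\beta')$ within distance $c\delta$, with $\beta'\in[0,1]^M$, is $\delta/2$-regular with the same $J$;
\item $\mu_\infty(\cdot,\beta)$ is smooth near $y$, and $\|\nabla_y^2\mu_\infty(y,\beta)\|\le C$;
\item $s_k\le Ck^{-6}$ whenever $\delta\ge A_1\ell_k/k$, for a suitable constant $A_1$.
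\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a correction step. Let $x\ge0$ be supported in $J$, let $p'\in E$, and suppose that $\|Hx-p\|\le\delta/2$ and $\|Hx-p'\|\le c\delta$. The columns with $x_j\ge\delta/(2N)$ span a subspace at distance less than $\delta$ from $p$, so they span $E$. We can therefore solve $H\hat x=p'$ by changing only those coordinates of $x$, each by at most $C\|Hx-p'\|\le\delta/(2N)$. Using $a\log(a/x)-a+x\le(a-x)^2/x$, we obtain
\begin{equation}\label{eq:correct}
\hat x\ge0,\qquad H\hat x=p',\qquad\KL(\hat x,x)\le C\|Hx-p'\|^2/\delta,
\end{equation}
where coordinates with $\hat x_j=x_j=0$ contribute zero.

(i) Let $q'=q(y',\beta')$, so that $\|q'-q\|$ is a small multiple of $\delta$. Applying \eqref{eq:correct} to an ML solution $x$ shows that $P_Eq'\in H\R^N_+$. Also, $h_j\cdot(q'-P_Eq')$ is zero for $j\in J$ and at most $-\delta/2$ for $j\notin J$. By uniqueness, $P_Eq'$ and $q'-P_Eq'$ are the Moreau components of $q'$, and (i) follows.

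(ii) By (i), near $y$ the continuous map $q(\cdot,\beta)$ is a right inverse of the quadratic map $\Psi(q):=(\beta+P_Eq)(1+q-P_Eq)$. Its differential is
\[
D\Psi(q)u=(y/\mu_\infty)P_Eu+\mu_\infty(u-P_Eu).
\]
Taking the scalar product with $P_Eu/\mu_\infty$ gives $\|P_Eu\|\le C\|D\Psi(q)u\|$, and then $\|u\|\le C\|D\Psi(q)u\|$. The inverse function theorem gives (ii), with $C$ independent of $\delta$.

(iii) If $A_1$ is large, Lemma \ref{lem:rate}(i) makes $s_l/\delta$ as small as we wish for all $l\ge k/2$. For these $l$, Lemma \ref{lem:basic}(i) gives $\sum_{j\notin J}x_{l,j}\le g_l/\delta\le s_l$. The restriction $x$ of $x_l$ to $J$ then satisfies $\|Hx-p\|\le Cs_l$. By \eqref{eq:correct} with $p'=p$, there is an ML solution with $\KL(\hat x,x_l)\le Cg_l/\delta$. Lemma \ref{lem:basic}(iii) now gives $\sum_{m\ge l}g_m\le Cg_l/\delta$. So the nonincreasing sequence $g_l$ is at least halved every $\lceil2C/\delta\rceil$ steps. Hence $g_k\le Ce^{-c\delta k}\le Ck^{-12}$ when $A_1$ is large.
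\end{proof}

\begin{lemma}\label{lem:anti}
Let $n\ge1$, $\lambda/n\in[2\sigma,1]^M$, $\beta\in[0,1]^M$ and $\delta\ge1/n$. Then
\[
\mathbb P\big((Y/n,\beta)\in\K,\ \Delta(Y/n,\beta)\le\delta\big)\le C\delta\sqrt n .
\]
\end{lemma}

\begin{proof}
The Poisson probabilities $\pi_a$ of mean $a$ satisfy $\pi_a(m)\le C/\sqrt a$ and $\pi_a(m)=\pi_{ae^s}(m)\exp(a(e^s-1-s)-s(m-a))$. Taking $s=\pm n^{-1/2}$ in each coordinate, we get
\begin{equation}\label{eq:local}
\mathbb P(Y=m)\le Cn^{-M/2}e^{-\|m-\lambda\|/\sqrt n}\qquad(m\in\mathbb N^M).
\end{equation}
For an integer $R\ge1$, consider the lattice points $m$ in the event with $R-1\le\|m-\lambda\|/\sqrt n<R$. By Lemma \ref{lem:ML}, their images $q(m/n,\beta)$ are $c/n$-separated and lie in a ball of radius $CR/\sqrt n$. Each image is within $C\delta$ of a hyperplane $v^\perp$ with $v\in\mathcal V$. Comparing volumes, there are at most $C(R/\sqrt n)^{M-1}\delta n^M$ such points. By \eqref{eq:local} their total probability is at most $CR^{M-1}e^{-R}\delta\sqrt n$, and we sum over $R$.
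\end{proof}

\subsection*{Proofs of the results of sections 3--5}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
A shift of the summation index gives the Chen-Hudson identity $\lambda_i\E f(Y)=\E(Y_if(Y-e_i))$. So we must bound $|\E\rho(Y)|$, where $\rho(y):=y_i(\partial_if(y)-f(y)+f(y-e_i))$ and $\rho(y):=0$ if $y_i=0$. The event $Y_i=1$ contributes at most $\omega\lambda_ie^{-\lambda_i}$. For $y_i\ge2$, Taylor's formula gives
\[
|\rho(y)|\le\frac{\kappa y_i}{2(y_i-1)^2}\le\frac{3\kappa}{y_i+1},
\]
and $\E(1/(Y_i+1))\le1/\lambda_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\psi(\lambda_i):=\E(Y_i\log(Y_i/\lambda_i))-1/2$. Expanding the two divergences gives
\begin{equation}\label{eq:bias}
B^\varepsilon(\lambda)=\sum_i\psi(\lambda_i)+\E W^\varepsilon-\E\big((Y-\lambda)\cdot f(Y)\big).
\end{equation}
For $t\ge-1$, the function $(1+t)\log(1+t)-t$ lies between $0$ and $t^2$ and equals $t^2/2-t^3/6+t^4/12+O(|t|^5)$. Take $t=Y_i/\lambda_i-1$. The first fact gives $|\psi|\le1/2$. The second, with the central moments $\lambda_i$, $\lambda_i$, $3\lambda_i^2+\lambda_i$, gives $\psi(\lambda_i)=1/(12\lambda_i)+O(\lambda_i^{-3/2})$ for $\lambda_i\ge1$. In particular $|\psi(\lambda_i)|\le C_0/\lambda_i$, a bound known from \cite{Zan}. Lemma \ref{lem:stein} controls the remaining terms of \eqref{eq:bias}, and they vanish when $f$ is constant.
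\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crude}]
Let a prime denote differentiation with respect to $\log y_i$, the other data being fixed. Each $x_{k,j}$ is either positive or identically zero in this variable, and we omit the zero terms. For positive functions $u_m$, the derivative $(\log\sum u_m)'$ is a weighted mean of the $(\log u_m)'$. The second derivative is the same mean of the $(\log u_m)''$ plus the weighted variance of the $(\log u_m)'$.

Put $\alpha_k:=\max_j|(\log x_{k,j})'|$ and $\gamma_k:=\max_j|(\log x_{k,j})''|$. The first two derivatives of each component of $\log\hat\lambda_k$ are then bounded by $\alpha_k$ and $\gamma_k+\alpha_k^2$. From \eqref{eq:EM},
\[
\alpha_{k+1}\le2\alpha_k+1,\qquad\gamma_{k+1}\le2\gamma_k+\alpha_k^2+(1+\alpha_k)^2,\qquad\alpha_0=\gamma_0=0 .
\]
Hence $\alpha_k\le2^k-1$ and $\gamma_k\le4^k$. The derivative bounds follow from $y_i^2\partial_i^2f=f''-f'$. The value of $\omega_i$ follows from \eqref{eq:range} and Jensen's inequality.
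\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Along the real trajectory put
\[
T_l:=\mathrm{diag}(\sqrt y/\mu_l),\qquad v_{l,j}:=T_lh_j,\qquad a_{l,j}:=x_{l,j}/r_{l,j},\qquad\alpha_l:=\|\mu_{l+1}-\mu_l\| .
\]
For real $w$, the Cauchy-Schwarz inequality gives $(v_{l,j}\cdot w)^2\le r_{l,j}\sum_iH_{ij}w_i^2/\mu_{l,i}$. Hence $\sum_ja_{l,j}(v_{l,j}\cdot w)^2\le\|w\|^2$. Also $\sum_l\alpha_l\le C$ by Lemma \ref{lem:rate}(ii). So Lemma \ref{lem:proj} applies both with $K_l=I$ and with $K_l=T_{l+1}T_l^{-1}$.

Mark the complex trajectory with tildes and put $d_l:=\tilde\mu_l-\mu_l$. Let $A$ be a large constant and assume $kt\le A^{-4}$. In the induction below no other constant depends on $A$. We show that for $l\le k$ we can write $\tilde x_l=x_le^{\theta_l}$, with
\begin{equation}\label{eq:ind}
\|\theta_l\|\le Alt,\qquad\|d_l\|\le A^2\ell_l\,t .
\end{equation}
For $l=1$ both norms are $O(t)$, because the entries of $\Xi y$ are bounded below. Suppose that \eqref{eq:ind} holds for all $l\le m$, where $m<k$. Since $\ell_l^2\le l$, for these $l$ we have $\|\theta_l\|\le A^{-3}$, $\|d_l\|\le A^{-2}$ and
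\begin{equation}\label{eq:small}
\|\theta_l\|^2\le lt,\qquad\|d_l\|^2\le t,\qquad\|\theta_l\|\,\|d_l\|\le\ell_l\,t .
\end{equation}
For large $A$ the vector $\tilde\mu_l$ has no zero entry and $\tilde r_l/r_l$ is close to $1$. Thus $\theta_{l+1}:=\theta_l+\log(\tilde r_l/r_l)$ is well defined. Expanding to first order and using \eqref{eq:small},
\begin{equation}\label{eq:lin}
\tilde r_l-r_l=-H^TT_l^2d_l+O(t),\qquad r_l(\theta_{l+1}-\theta_l)=-H^TT_l^2d_l+O(t).
\end{equation}
We also have
\begin{equation}\label{eq:d}
d_l=H\big(x_l(e^{\theta_l}-1)\big)+\tilde\beta-\beta,\qquad\text{so that}\qquad\|d_l\|\le CAlt .
\end{equation}

1) \emph{Bound for $\theta_{m+1}$.} Define
\[
w_1:=0,\qquad w_{l+1}:=w_l-T_lH\big(x_l(e^{\theta_l}-1)\big),\qquad z_l:=r_l\theta_l-H^TT_lw_l ,
\]
and put $Z_l:=lt+\max_{i\le l}\|z_i\|$. The sequence $w_l$ has the form of Lemma \ref{lem:proj} with $K_l=I$, $\zeta_l=0$ and $\xi_l=z_l+r_l(e^{\theta_l}-1-\theta_l)$. By \eqref{eq:small}, $\|\xi_l\|\le CZ_l$, and so $\|w_{l+1}\|\le CZ_l$ for $l\le m$. From \eqref{eq:lin} and \eqref{eq:d},
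\[
r_l\theta_{l+1}-H^TT_lw_{l+1}=z_l+O(t).
\]
In particular $\|\theta_{l+1}\|\le CZ_l$. The vector $z_{l+1}$ differs from the left-hand side by at most $C\alpha_l(\|\theta_{l+1}\|+\|w_{l+1}\|)$. Therefore $Z_{l+1}\le(1+C\alpha_l)Z_l+Ct$. As $Z_1\le Ct$ and $\sum_l\alpha_l\le C$, we get $Z_m\le Cmt$. Hence $\|\theta_{m+1}\|\le Cmt$.

2) \emph{Bound for $d_{m+1}$.} Subtracting the two recursions gives the exact identity
\[
d_{l+1}-d_l=H\Big(x_l\big[e^{\theta_l}(\tilde r_l-r_l)+(e^{\theta_l}-1)(r_l-1)\big]\Big).
\]
We insert \eqref{eq:lin} and write $x_{l,j}=a_{l,j}(1+(r_{l,j}-1))$. This yields
\[
T_ld_{l+1}=T_ld_l-\sum_ja_{l,j}(v_{l,j}\cdot T_ld_l+\xi'_{l,j})v_{l,j},
\]
where, by \eqref{eq:ind}, \eqref{eq:small} and \eqref{eq:d},
\[
|\xi'_{l,j}|\le C\big(t+\|\theta_l\|\|d_l\|+|r_{l,j}-1|(\|\theta_l\|+\|d_l\|)\big)\le C\big(\ell_l+Al\,|r_{l,j}-1|\big)t .
\]
Now use Lemma \ref{lem:rate}(iii). If $|r_{l,j}-1|\le C\ell_l/l$, then $|\xi'_{l,j}|\le CA\ell_lt$. For the remaining $j$ we have $x_{l,j}\le l^{-3}$, and we collect their terms $-a_{l,j}\xi'_{l,j}v_{l,j}$ in a vector $\zeta_l$ with $\|\zeta_l\|\le CAt/l^2$. Lemma \ref{lem:proj}, applied to $T_ld_l$ with $K_l=T_{l+1}T_l^{-1}$, gives $\|d_{m+1}\|\le CA\ell_mt$.

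For $A$ large enough, 1) and 2) close the induction. No denominator in \eqref{eq:scaled} vanishes, so $\mu_k$ is holomorphic for $t<A^{-4}/k$ and satisfies the stated bound. As $\tilde\mu_k$ stays close to $\mu_k$, the same holds for $\varphi_k$. Cauchy's estimates for $\varphi_k-\varphi_k(y,\beta)$ on a polydisc of radius $c/k$ bound the derivatives.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Regularity is invariant under scaling, and it is an open condition by Lemma \ref{lem:regular}(i). By Lemma \ref{lem:ML}, the non-regular vectors of $[\sigma,1/\sigma]^M$ satisfy $\Delta(y,0)=0$. They lie in a Lipschitz image of a subset of finitely many hyperplanes, which is a null set.

Take $A_0=2A_1$. If $\delta_k>1$, then $k$ is bounded and Proposition \ref{prop:stab} suffices. Otherwise fix a unit vector $u$ and put $t:=ck^{-3}$. By Lemma \ref{lem:regular}(i), the segment from $y-tu$ to $y+tu$ consists of $\delta_k/2$-regular points. Consider the central second difference quotient with step $tu$. For $\varphi_\infty:=\log\mu_\infty$ it is bounded, by Lemmas \ref{lem:ML} and \ref{lem:regular}(ii). The quotients for $\varphi_k$ and $\varphi_\infty$ differ by at most $Ck^{-6}/t^2\le C$, by Lemma \ref{lem:regular}(iii). The quotient for $\varphi_k$ differs from $\partial_u^2\varphi_k(y,\beta)$ by at most $Ctk^2\ell_k\le C$, by Proposition \ref{prop:stab}. Hence $\|\partial_u^2\varphi_k(y,\beta)\|\le C$ for every $u$.
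\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\sigma$ such that $\lambda/n\in[2\sigma,1]^M$ on $\mathcal C\setminus\{0\}$, and take $n$ so large that $\beta:=b/n\in[0,1]^M$. Let $f=\log\hat\lambda_k$ and $D_{ij}:=f_i(Y)-f_i((Y-e_j)_+)$ for $1\le i,j\le M$. Define
\[
X:=W^0-\sum_iY_iD_{ii}\quad(\varepsilon=0),\qquad X:=W^\varepsilon-\sum_{i,j}Y_i\eta_i\eta_jD_{ij}\quad(\varepsilon>0).
\]
By \eqref{eq:bias}, the Chen-Hudson identity and $\E(\eta\eta^T)=I$,
\begin{equation}\label{eq:X}
B_k^\varepsilon(\lambda)=\E X+O(1/n).
\end{equation}
Put $\chi:=1+\|\eta\|$ and $\Omega:=\{\|Y-\lambda\|+\chi\le\sigma n\}$.

1) \emph{Outside $\Omega$.} Chernoff bounds give $\mathbb P(\Omega^c)\le Ce^{-cn}$. For $\varepsilon>0$, \eqref{eq:range} gives $|X|\le C(\|Y\|+\chi)^4$ for every $k$. For $\varepsilon=0$, Proposition \ref{prop:crude} gives the same bound with an extra term $M2^k$. By the Cauchy-Schwarz inequality,
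\begin{equation}\label{eq:out}
\E(|X|1_{\Omega^c})\le Ce^{-cn},
\end{equation}
provided that, when $\varepsilon=0$, the ratio $k/n$ is below a small constant.

2) \emph{Two bounds on $\Omega$.} On $\Omega$ the closed ball $U$ of centre $Y/n$ and radius $\chi/n$ lies in $[\sigma,1/\sigma]^M$. By \eqref{eq:hom}, $X$ involves $\varphi_k(\cdot,\beta)$ only on $U$. In the Taylor expansion of $X$ at $Y$ the first-order terms cancel. Since $Y_i\le Cn$, we obtain
\begin{equation}\label{eq:second}
|X|\le\frac{C\chi^3}{n}\sup_{y\in U}\|\nabla^2_y\varphi_k(y,\beta)\|\le\frac{C\chi^3k\ell_k}{n}.
\end{equation}
Together with \eqref{eq:X} and \eqref{eq:out}, this proves the first bound in \eqref{eq:main}. We also have, on $\Omega$,
\begin{equation}\label{eq:first}
|X|\le C\chi^2\log n .
\end{equation}
For $k\le n^2$ this follows from $\|\nabla\varphi_k\|\le C\ell_k$. The case $k>n^2$ occurs only for $\varepsilon>0$. Then $\|\varphi_k-\varphi_\infty\|\le C\ell_k/k\le C/n$ by Lemma \ref{lem:rate}(i), and $\varphi_\infty$ is Lipschitz by Lemma \ref{lem:ML}. So each difference of values of $f$ in $X$ is $O(\chi/n)$, and $|X|\le C\chi^2/\varepsilon$.

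3) \emph{The uniform bound.} Let $C_1\ge1$ be a Lipschitz constant of $\Delta$, and let $\Omega'$ be the part of $\Omega$ where $\Delta(Y/n,\beta)\le\delta_k+C_1\chi/n$. On $\Omega\setminus\Omega'$ all points of $U\times\{\beta\}$ are $\delta_k$-regular, by Lemma \ref{lem:ML}. There Proposition \ref{prop:reg} and \eqref{eq:second} give $|X|\le C\chi^3/n$. By Lemma \ref{lem:anti},
\[
\mathbb P(\Omega'\mid\eta)\le C\chi\sqrt n\,\Big(\frac{\ell_k}{k}+\frac1n\Big).
\]
Using \eqref{eq:second} and \eqref{eq:first} on $\Omega'$, we find
\[
\E(|X|1_\Omega)\le\frac Cn+C\sqrt n\,\Big(\frac{\ell_k}{k}+\frac1n\Big)\min\Big\{\frac{k\ell_k}{n},\log n\Big\}.
\]
Take the first entry of the minimum for $k\le n$ and the second for $k>n$. In both cases the right-hand side is at most $C(\log n)^2/\sqrt n$, which completes the proof of \eqref{eq:main}.

4) \emph{Regular cones.} By Lemma \ref{lem:regular}(i) and compactness, there is $\delta>0$ such that $(y,\beta)$ is $\delta$-regular whenever $\lambda\in\mathcal C\setminus\{0\}$, $\|y-\lambda/n\|\le\delta$ and $\|\beta\|\le\delta$. We may take $\sigma\le\delta$ and $n\ge\|b\|/\delta$. The supremum in \eqref{eq:second} is then bounded independently of $k$: use Proposition \ref{prop:reg} if $\delta_k\le\delta$, and Proposition \ref{prop:stab} for the finitely many other $k$. This proves \eqref{eq:main2}.
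\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{thm:main} gives the claim with the infimum restricted to the allowed range, which settles $\varepsilon>0$. For $\varepsilon=0$ it remains to compare the risks at two indices that are at least $\lfloor cn\rfloor$. On $\Omega$, up to a term independent of $k$,
\[
\KL(\lambda,\hat\lambda_k(Y))=ng_k+(Y-\lambda)\cdot(\varphi_k-\varphi_\infty),
\]
where the right-hand side is evaluated at $(Y/n,b/n)$. For $k\ge\lfloor cn\rfloor$ its integral over $\Omega$ is $O((\log n)/\sqrt n)$, by Lemma \ref{lem:rate}(i). By \eqref{eq:range}, the contribution of $\Omega^c$ to the risk is exponentially small, uniformly in $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
We first solve \eqref{eq:scaled} for $\beta=0$. Put $a:=(y_1+y_2)/(3y_1)$ and $Q_k:=\|x_k\|_1/(2x_{k,1})$. An EM step without background has $\|x_{k+1}\|_1=y_1+y_2$ and $x_{k+1,1}=x_{k,1}y_1/\mu_{k,1}$. Hence $Q_{k+1}=a(Q_k+1)$. Since $b=Hx_0$, the vector $\Xi y$ is one half of such a step from $x_0$, so this recursion starts at $Q_0=1$. For $k\ge2$ we obtain
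\[
Q_k(a)=a^k+\sum_{l=1}^ka^l,\qquad\mu_k(y,0)=\frac{y_1+y_2}{3}\,\big(1+u(a),\ 2-u(a)\big),\qquad u:=1/Q_k .
\]
Let $\bar y:=(1/3,2/3)$, so that $\lambda/n=\bar y+O(1/n)$. At $\bar y$ we have $a=1$, $\partial_1a=-2$ and $\partial_2a=1$. Moreover $Q_k(1)=k+1$, $Q_k'(1)=k^2/2+O(k)$ and $Q_k''(1)=k^3/3+O(k^2)$. Thus $u(1)=O(1/k)$, $u'(1)=O(1)$ and $u''(1)=k/6+O(1)$. It follows that
\begin{equation}\label{eq:lead}
\sum_i\bar y_i\,\partial_i^2\varphi_{k,i}(\bar y,0)=\frac13\cdot4\cdot\frac k6-\frac23\cdot\frac12\cdot\frac k6+O(1)=\frac k6+O(1).
\end{equation}
We have $0\le Q_k^{(m)}\le(k/a)^mQ_k$ and $Q_k\ge k\min\{1,a\}^k$. So on $[\sigma,1/\sigma]^M$ the derivatives of $\varphi_k(\cdot,0)$ of order $m=1,2,3$ are bounded by $Ck^{m-1}e^{Ck\|y-\bar y\|}$. Proposition \ref{prop:stab} controls the dependence on $\beta=b/n$. Therefore
\begin{equation}\label{eq:freeze}
\big\|y_i\nabla_y^2\varphi_{k,i}(y,\beta)-\bar y_i\nabla_y^2\varphi_{k,i}(\bar y,0)\big\|\le Ck^2\Big(\frac{\ell_k}{n}+\|y-\bar y\|e^{Ck\|y-\bar y\|}\Big).
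\end{equation}
For $y=Y/n$ and $k\le c\sqrt n$, the right-hand side has mean $O(k^2/\sqrt n)$, by \eqref{eq:local}.

On $\Omega$ we expand $X$ one order further than in \eqref{eq:second}. With $G_i:=(Y_i/n)\nabla_y^2\varphi_{k,i}(Y/n,\beta)$, and up to an error $O(\chi^4k^2\ell_k/n^2)$, the variable $X$ equals
\[
\frac1{2n}\sum_i(G_i)_{ii}\quad(\varepsilon=0),\qquad
\frac1{2n}\sum_i\eta_i\Big(\varepsilon\,\eta^TG_i\eta+\sum_j\eta_j(G_i)_{jj}\Big)\quad(\varepsilon>0).
\]
By \eqref{eq:freeze}, replacing $G_i$ with the constant matrix $\bar y_i\nabla_y^2\varphi_{k,i}(\bar y,0)$ changes $\E(X1_\Omega)$ by $O(k^2n^{-3/2})$. After this replacement the indicator of $\Omega$ can be dropped at an exponentially small cost. The cubic term in $\eta$ has mean zero. In both cases \eqref{eq:lead} therefore gives
\[
\E(X1_\Omega)=\frac{k}{12n}+O\Big(\frac1n+\frac{k^2}{n^{3/2}}\Big),
\]
and we conclude by \eqref{eq:X} and \eqref{eq:out}.
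\end{proof}

\end{document}
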